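\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\lamG}{\lambda_1(A_G)}
\newcommand{\lamH}{\lambda_1(A_H)}
\DeclareMathOperator{\Var}{Var}

\title{Recovering the Adjacency Spectral Radius After Sampling by
Approximate Effective Resistances: The Exponent Is $4/3$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Spielman--Srivastava sparsifier can have a much larger adjacency spectral radius
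than the graph it came from. We ask whether the original value can still be
recovered from the weighted edge draws. We consider connected simple graphs on $n$
vertices, a Poisson number of draws, and resistances computed to within a factor
of~$2$. For every fixed approximation factor greater than~$1$, the worst-case number
of draws that is necessary and sufficient is
\[
n^{4/3}\exp\!\bigl(-\Theta(\sqrt{\log n})\bigr).
\]
The spectral radius of the sparsifier itself needs $n^{3/2}$ draws, up to a
logarithmic factor. Our estimator runs in time nearly linear in the number of draws.
The lower bound applies to every estimator, and holds when the resistances are simply
rounded up to $\lfloor\frac14\log_2 n\rfloor$ significant bits. At the usual budget
of $O(n\log n)$ draws, it rules out even an $n^{c}$-approximation, for an absolute
constant $c>0$.
\end{abstract}

\section{Introduction}\label{sec:intro}

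A large contact network $G$ is often replaced by a sparse weighted graph $H$ before
it is analyzed. Sampling $O(n\log n/\eps^2)$ edges according to approximate effective
resistances keeps the Laplacian accurate to a factor $1\pm\eps$~\cite{ss}, and works
well in epidemic simulations~\cite{msm}. An analyst who inherits $H$ may then want
the mean-field epidemic threshold $1/\lamG$ of the original network~\cite{vok}.

Steier~\cite{steier} studied this workflow by bounding $|\lamH-\lamG|$. His bounds
give relative error $O(\eps)$ when the maximum degree is comparable to $\lamG$, and
improve on this under a spectral gap and delocalization. They treat $\lamH$ as the
analyst's answer. But the analyst may compute any function of the sample, so a large
distortion need not mean that information has been lost. This suggests a different
question:

\begin{quote}
\emph{How many effective-resistance draws determine $\lamG$, if any estimator is
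allowed?}
\end{quote}

\noindent We know of no earlier treatment of this question. Work on entry-wise
sparsification~\cite{bkks}, sublinear eigenvalue estimation~\cite{mww} and
dynamics-preserving sparsifiers~\cite{fjzbm} designs the sample for the task. Here
the sample has already been drawn for another purpose.

The closest upper bounds concern other observation models. Khetan and Oh~\cite{ko}
estimate spectral moments of incoherent low-rank matrices from uniformly sampled
entries by unbiased walk counts, and Kong and Valiant~\cite{kv} use cycle counts for
covariance matrices. Breaking symmetry to reduce eigenvalue bias appears
in~\cite{ccf,bcn}, and power iteration with fresh samples in~\cite{hp}. We borrow
these devices, together with the two-replica second moment calculation for directed
polymers~\cite{bolthausen} and the Birman--Schwinger principle. We assume no rank,
gap or incoherence condition.

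On the lower-bound side, Raskhodnikova, Ron, Shpilka and Smith~\cite{rrss} match
moments of integer distributions to show that support size is hard to estimate.
Klusowski and Wu~\cite{kw} match small subgraph counts to do the same for the number
of components under vertex sampling. We also match moments, and use the
Edwards--Sokal coupling~\cite{es} to convert equal moments into equal conditional
laws of edge samples.

\paragraph{Contributions.}
Let $q^*(n,\Lambda)$ be the budget needed to estimate $\lamG$ within a
factor~$\Lambda$ on all connected simple $n$-vertex graphs, under Poisson sampling
with resistances accurate to a factor of~$2$ (Definitions~\ref{def:sample}
and~\ref{def:qstar}). Theorem~\ref{thm:main} shows that, for fixed $\eta>0$ and an
absolute constant $c_0>0$,
\[
q^*(n,\Lambda)=n^{4/3}\exp\!\Bigl(-\Theta_\eta\bigl(\sqrt{\log n\,\log\Lambda}\bigr)\Bigr)
\qquad\text{for } 1+\eta\le\Lambda\le n^{c_0}.
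\]
The analysis has four parts.
\begin{enumerate}[label=(\alph*),nosep]
\item \emph{The plug-in estimator.} For fixed accuracy, $\lamH$ needs
$\Omega(n^{3/2})$ draws on some graphs, and $O(n^{3/2}\log n)$ always suffice
(Propositions~\ref{prop:plug-upper} and~\ref{prop:windmill}). The example also
answers the edge-deletion problem posed in~\cite{steier}.
\item \emph{Fresh-sample power iteration.} A simple estimator needs only
$O(\chi(G)\,n\log^2 n)$ draws for fixed accuracy, where $\chi(G)$ is an explicit
parameter that never exceeds $3n^{1/3}$ (Theorem~\ref{thm:power}).
\item \emph{A resolvent refinement.} Treating the edges between high-degree vertices
separately gains the factor $\exp(-\Omega(\sqrt{\log n\log\Lambda}))$
(Theorem~\ref{thm:upper}).
\item \emph{A lower bound for all estimators.} When resistances are rounded to at
most $\frac14\log_2 n$ significant bits, cliques can be hidden among high-degree
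vertices. The resulting bound matches (c) up to the constant in the exponential
(Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:prelim} defines the model.
Sections~\ref{sec:plug}--\ref{sec:lower} prove (a)--(d) in order.
Section~\ref{sec:comparison} compares with sampling designed for the adjacency
matrix, and Section~\ref{sec:discussion} gives consequences and open questions.

\section{Preliminaries}\label{sec:prelim}

Throughout, $G$ is a connected simple graph on $[n]$, $n\ge2$, with adjacency matrix
$A=A_G$, degrees $d_u$ and spectral radius $\lambda=\lamG\in[1,n]$. We write
$\|\cdot\|$ for the Euclidean and operator norms, $\le$ for entry-wise order, and
$\preceq$ for semidefinite order. If the entries of $X$ are bounded in absolute value
by those of $Y$, then $\|X\|\le\|Y\|$. For $U\subseteq[n]$, the matrix $A[U]$ agrees
with $A$ on $U\times U$ and is zero elsewhere. Logarithms are natural unless marked.

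The effective resistances of the edges satisfy $\sum_e R_e=n-1$ (Foster's theorem)
and $R_{uv}\ge1/\min(d_u,d_v)$; see, e.g.,~\cite{steier}.

\begin{definition}[Effective-resistance sample]\label{def:sample}
Fix a budget $q>0$, put $K=q/n$, and fix numbers $r_e\in[R_e,2R_e]$.
\begin{enumerate}[nosep]
\item Independently for each edge $e$, draw $k_e\sim\mathrm{Poisson}(Kr_e)$ copies of $e$.
\item Give each copy the weight $\omega_e=1/(Kr_e)$.
\end{enumerate}
The \emph{sample} is the list of copies with their weights. The sparsifier $H$ gives
$e$ the weight $k_e\omega_e$.
\end{definition}

This is the scheme of~\cite{ss} with a Poisson number of draws, whose mean lies
between $q(1-1/n)$ and $2q$. The slack in $r_e$ reflects that the algorithm
of~\cite{ss} computes resistances only approximately.

\begin{definition}[Recovery budget]\label{def:qstar}
An \emph{estimator} is a possibly randomized function $\hat\lambda$ of $n$, $q$ and
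the sample. For $\Lambda>1$, let $q^*(n,\Lambda)$ be the infimum of those $q$ for
which some estimator satisfies
$\Pr[\lambda/\Lambda\le\hat\lambda\le\Lambda\lambda]\ge2/3$ for every $G$ and every
admissible choice of $(r_e)$.
\end{definition}

A larger budget never hurts, since the sample can be thinned and rescaled. The
exponents in our upper bounds come from three norms of a single matrix.

\begin{lemma}[Three norms]\label{lem:norms}
We have $d_u\le\lambda^2$ and $\sum_u d_u^2\le n\lambda^2$. The matrix
$Q_{uv}=A_{uv}\min(d_u,d_v)$ satisfies:
\begin{enumerate}[label=(\roman*),nosep]
\item every column has sum at most $n^{1/2}\lambda^2$;
\item $\|Q\|\le3n^{1/3}\lambda^2$;
\item every column has Euclidean norm at most $n^{1/4}\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
The degree bounds follow from $d_u=\|A\be_u\|^2$ and $\sum_u d_u^2=\|A\one\|^2$. By
Cauchy--Schwarz,
$\sum_v Q_{vu}\le\sum_{v\sim u}d_v\le\sqrt{d_u}\sqrt{n\lambda^2}\le\sqrt n\lambda^2$,
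which is (i). Part (iii) follows because $Q_{vu}\le\lambda^2$.

For (ii), let $U_t=\{u:d_u>t\}$, so that $Q=\int_0^\infty A[U_t]\,dt$. The set $U_t$
is empty for $t\ge\lambda^2$, and $\|A[U_t]\|\le\lambda$ always. Hence
$\|A[U_t]\|\le\lambda^2/\sqrt t$. Also $\|A[U_t]\|\le|U_t|\le n\lambda^2/t^2$. Thus
\[
\|Q\|\le\int_0^{n^{2/3}}\frac{\lambda^2}{\sqrt t}\,dt
+\int_{n^{2/3}}^\infty\frac{n\lambda^2}{t^2}\,dt=3n^{1/3}\lambda^2.\qedhere
\]
\end{proof}

\section{The Plug-in Estimator}\label{sec:plug}

\begin{proposition}[Universal plug-in bound]\label{prop:plug-upper}
If $\eta\in(0,1]$ and $q\ge6n^{3/2}\log n/\eta^2$, then
$|\lamH-\lambda|\le\eta\lambda$ with probability at least $1-2/n$.
\end{proposition}

\begin{proof}
Matrix Bernstein~\cite{tropp} states that independent centered symmetric $n\times n$
matrices $Y_i$ with $\|Y_i\|\le b$ and $\|\sum_i\E Y_i^2\|\le v$ satisfy
\[
\Pr\Bigl[\bigl\|\textstyle\sum_iY_i\bigr\|>t\Bigr]
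\le2n\exp\Bigl(-\dfrac{t^2/2}{v+bt/3}\Bigr).
\]
Writing each $k_e$ as a limit of binomial variables, we may apply this to $A_H-A$
with $b=\max_e\omega_e$ and $v=\max_u\sum_{e\ni u}\omega_e$. Since
$\omega_{uv}\le Q_{uv}/K$, Lemma~\ref{lem:norms} gives $v\le\sqrt n\lambda^2/K$ and
$b\le\min(n,\lambda^2)/K\le\sqrt n\lambda/K$. At $t=\eta\lambda$ the failure
probability is at most $2n\exp(-3\eta^2K/(8\sqrt n))\le2/n$. Now apply Weyl's
inequality.
\end{proof}

\begin{proposition}[Windmill graph]\label{prop:windmill}
Let $G$ consist of $s$ cliques of size $s+1$ sharing one vertex, so $n=s^2+1$. With
probability at least $1-4/(sK)$,
\[
\lamH\ge\lambda\sqrt{\frac{s}{32K}}.
\]
\end{proposition}

\begin{proof}
The graph is the union of a star with $s^2$ leaves and disjoint cliques of size $s$,
so $s\le\lambda<2s$. Every edge has resistance $2/(s+1)$, so
$s/(4K)\le\omega_e\le s/K$. Let $z$ be the common vertex and $D$ its weighted degree
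in $H$. Then $\E D=s^2$ and $\Var D=\sum_{e\ni z}\omega_e\le s^3/K$. By Chebyshev's
inequality, $D\ge s^2/2$ with the stated probability, and in that case
\[
\lamH^2\ge\|A_H\be_z\|^2=\sum_{e\ni z}k_e^2\omega_e^2\ge\frac{s}{4K}\,D
\ge\frac{s^3}{8K}.\qedhere
\]
\end{proof}

So the plug-in estimator fails by an unbounded factor whenever $q=o(n^{3/2})$. (For
$K\le s^{-1/2}$, either the sample is empty or a single draw has weight at least
$s^{3/2}/4$.)

\begin{remark}[Edge deletion]
Steier~\cite{steier} asks whether a $(1\pm\eps)$-Laplacian sparsifier that deletes
edges can have $|\lamH-\lambda|=\omega(\eps\lambda)$. It can. Fix $\eps$, and sample
the windmill with $r_e=R_e$ and $q$ a large constant times $n\log n/\eps^2$.
Conditioning on the number of draws, the main theorem of~\cite{ss} shows that $H$ is
such a sparsifier with probability at least $1/2-o(1)$. Yet
$\lamH/\lambda=\Omega(\eps n^{1/4}/\sqrt{\log n})$ with probability $1-o(1)$.
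\end{remark}

\section{Recovery via Fresh-Sample Power Iteration}\label{sec:power}

The windmill defeats $\lamH$ because a walk can cross a heavy edge and return along
it, collecting the weight twice. We prevent this by using each draw in only one step.

\begin{lemma}[Splitting]\label{lem:split}
Let $T\ge1$ be an integer and $\kappa=K/(2T)$. From the sample one can form $T$
independent nonnegative matrices with independent entries and mean $A$. For an edge
$uv$, the $(u,v)$ entry of each is $S_{uv}$ times a Poisson variable and has variance
$S_{uv}$, where
\[
S_{uv}=\frac1{\kappa r_{uv}}\le\frac1{\kappa R_{uv}}\le\frac{Q_{uv}}\kappa.
\]
\end{lemma}

\begin{proof}
Give each draw an independent uniform label in $[T]$ and a uniform orientation. Let
the $(u,v)$ entry of the $i$th matrix be $2T\omega_{uv}=S_{uv}$ times the number of
draws with label $i$ and orientation $(u,v)$. These counts are independent Poisson
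variables with means $1/S_{uv}$.
\end{proof}

The \emph{variance matrix} of a random matrix is the matrix of variances of its
entries.

\begin{lemma}[Variance of a product]\label{lem:variance}
Let $X_1,\dots,X_k$ be independent $n\times n$ random matrices with independent
entries, means $\bar X_i$ and variance matrices $S_i$. Let
$a_i\ge\|\bar X_i\|^2+\|S_i\|$ be positive, and let $\sigma_i$ bound the Euclidean
norms of the columns of $S_i$. For every unit vector $x$,
\[
\Var(x^\top X_1\cdots X_kx)\le\Bigl(\prod_{i=1}^k a_i\Bigr)\sum_{i=1}^k\frac{\sigma_i}{a_i}.
\]
\end{lemma}

\begin{proof}
Let $J$ be the isometry $\be_u\mapsto\be_u\otimes\be_u$. Independence of the entries
gives
\[
E_i:=\E[X_i\otimes X_i]=\bar X_i\otimes\bar X_i+JS_iJ^\top,\qquad\|E_i\|\le a_i.
\]
Put $z_i=\bar X_{i+1}\cdots\bar X_kx$. Telescoping
$\prod_iE_i-\prod_i(\bar X_i\otimes\bar X_i)$ shows that the variance equals
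\[
\sum_{i=1}^k(x\otimes x)^\top E_1\cdots E_{i-1}\,JS_iJ^\top(z_i\otimes z_i).
\]
The entries of $J^\top(z_i\otimes z_i)$ are the squared entries of $z_i$. Therefore
$\|S_iJ^\top(z_i\otimes z_i)\|\le\sigma_i\|z_i\|^2\le\sigma_i\prod_{j>i}a_j$, and the
claim follows.
\end{proof}

\begin{corollary}[Long products]\label{cor:long}
Let $X_1,\dots,X_L$ be i.i.d.\ nonnegative matrices with independent entries. Suppose
their mean is symmetric with norm $\rho>0$, and their variance matrix has norm at
most $\delta\rho^2$. Then
\[
\Pr[\one^\top X_1\cdots X_L\one<\rho^L/2]\le4L\delta e^{L\delta}.
\]
\end{corollary}

\begin{proof}
Let $x$ be a nonnegative unit eigenvector of the mean with eigenvalue $\rho$. Since
$x\le\one$, the quantity in question is at least $x^\top X_1\cdots X_Lx$, which has
mean $\rho^L$. Apply Lemma~\ref{lem:variance} with $a_i=(1+\delta)\rho^2$ and
$\sigma_i=\delta\rho^2$, and then Chebyshev's inequality.
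\end{proof}

\begin{definition}[Conductance parameter]
Let $\Gamma$ have entry $1/R_{uv}$ at each edge $uv$ and zero elsewhere. Set
$\chi(G)=\|\Gamma\|/\lambda^2$.
\end{definition}

\begin{theorem}[Fresh-sample power iteration]\label{thm:power}
Every $G$ has $\chi(G)\le3n^{1/3}$. Let $\eta>0$, $L=\lceil2\log n/\eta\rceil$ and
$q\ge100\,\chi(G)L^2n$. Split the sample into $X_1,\dots,X_L$ and set
\[
\hat\lambda=(\one^\top X_1\cdots X_L\one)^{1/L}.
\]
Then $e^{-\eta}\lambda\le\hat\lambda\le e^{\eta}\lambda$ with probability at least
$0.9-1/n$.
\end{theorem}

\begin{proof}
The bound on $\chi$ follows from $\Gamma\le Q$ and Lemma~\ref{lem:norms}(ii). We have
$\kappa\ge50\chi(G)L$, so Corollary~\ref{cor:long} applies with $\delta=1/(50L)$. It
gives $\hat\lambda^L\ge\lambda^L/2$ with probability at least $0.9$. Since
$\E\hat\lambda^L=\one^\top A^L\one\le n\lambda^L$, Markov's inequality gives
$\hat\lambda^L\le n^2\lambda^L$ with probability at least $1-1/n$. Finally,
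$2^{1/L}\le n^{2/L}\le e^\eta$.
\end{proof}

\begin{remark}
The windmill has $\chi=(s+1)/(2\lambda)\le1$. A sample of size $\Theta(n\log^2n)$
thus determines its spectral radius to any fixed accuracy, although $\lamH$ computed
from the same sample is too large by a factor $\Omega(n^{1/4}/\log n)$.
\end{remark}

\section{Refined Upper Bound via the Resolvent}\label{sec:upper}

Below $n^{4/3}$ draws, the edges between high-degree vertices can be too noisy for a
product of length $\log n$. We therefore count walks that use only
$O(\sqrt{\log n})$ of these edges, separated by long runs of other edges.

\begin{theorem}[Upper bound]\label{thm:upper}
Fix $\eta>0$, let $n$ be sufficiently large, and let
$1+\eta\le\Lambda\le n^{1/5000}$. If
\[
q\ge n^{4/3}\exp\!\Bigl(-\tfrac1{100}\sqrt{\log n\,\log\Lambda}\Bigr),
\]
then some estimator satisfies $\lambda/\Lambda\le\hat\lambda\le\Lambda\lambda$ with
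probability $1-o(1)$, uniformly in $G$, $(r_e)$ and $\Lambda$. It uses
$O_\eta(q\log n)$ arithmetic operations in expectation.
\end{theorem}

\subsection{The Estimator}

Implied constants in this section depend only on $\eta$. Set
\begin{gather*}
\beta=\tfrac12\log\Lambda,\qquad\gamma=1-e^{-\beta},\qquad
M=\exp\bigl(\tfrac1{50}\sqrt{\beta\log n}\bigr),\qquad\kappa=n^{1/3}/M,\\
L=\lceil2\log n/\beta\rceil,\qquad\ell=\lceil19\log M/\beta\rceil,\qquad
T=(\ell+1)(L+1).
\end{gather*}
The hypotheses give $\gamma=\Omega(1)$ and $\ell=O(\sqrt{\log n})$. For large $n$,
\begin{equation}\label{eq:params}
\Lambda\le M\le n^{1/5000},\qquad19\le\ell\le20\log M/\beta,\qquad
T=O(\log^{3/2}n)=M^{o(1)}.
\end{equation}
The budget $2T\kappa n=n^{4/3}M^{-1+o(1)}$ is below the one in the theorem, so we
thin the sample to this budget. Split it by Lemma~\ref{lem:split} into the $T$
matrices
\[
X_0,\qquad X_i\ \ (1\le i\le\ell),\qquad X_{i,j}\ \ (0\le i\le\ell,\ 1\le j\le L).
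\]
Let $\hat d_u$ be the $u$th row sum of $X_0$.

Consider the $O(\log n)$ thresholds $\theta=e^{j\beta}\le n$ with integer $j\ge-2$.
For each of them define
\[
U=\{u:\hat d_u\ge\theta\kappa/M\},\qquad B=A[U],\qquad C=A-B.
\]
Let $\hat B_i$ be $X_i/\theta$ with the entries outside $U\times U$ set to zero. Let
$\hat C_{i,j}$ be $X_{i,j}/\theta$ with the entries inside $U\times U$ set to zero.
Given $X_0$, these matrices are independent, with means $B/\theta$ and $C/\theta$.
Put
\[
\hat P_i=I+\sum_{j=1}^L\hat C_{i,1}\cdots\hat C_{i,j},\qquad
\varphi=\one_U/\sqrt{|U|},
\]
with $\varphi=0$ if $U$ is empty. Compute
\[
Y=\one^\top\hat C_{0,1}\cdots\hat C_{0,L}\one,\qquad
Z=\varphi^\top\hat P_0\hat B_1\hat P_1\cdots\hat B_\ell\hat P_\ell\,\varphi.
\]
\emph{Accept} $\theta$ if $Y\ge1/2$ or $Z\ge1$. The estimate $\hat\lambda$ is the
largest accepted threshold, or $1$ if there is none. By Horner's rule, each threshold
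costs $O(q+nT)=O(q)$ expected operations.

For the analysis, write $P_z=\sum_{j=0}^L(C/z)^j$, and write
$P_z^\infty=(I-C/z)^{-1}$ when $z>\|C\|$. In the next two lemmas all probabilities
and expectations are conditional on $X_0$. In particular,
\begin{equation}\label{eq:EZ}
\E Z=\varphi^\top P_\theta(BP_\theta/\theta)^\ell\varphi.
\end{equation}

\subsection{Analysis of the Two Tests}

\begin{lemma}[Large thresholds are rejected]\label{lem:sound}
If $\theta\ge e^\beta\lambda$, then $\theta$ is accepted with probability at most
$2/n+M^{-19}/\gamma$.
\end{lemma}

\begin{proof}
Put $s=\lambda/\theta\le e^{-\beta}$. First, $\E Y\le ns^L\le1/n$. Next, the entries
of $\pm B+sC$ are bounded in absolute value by those of $A$. Hence
$\pm B+sC\preceq\lambda I$, that is, $\pm B/\theta\preceq s(I-C/\theta)$. With
$P=P^\infty_\theta$, this says $\|P^{1/2}(B/\theta)P^{1/2}\|\le s$. Since
$0\le P_\theta\le P$ and $\|P\|\le1/\gamma$, equation~\eqref{eq:EZ} gives
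\[
\E Z\le(P^{1/2}\varphi)^\top\bigl(P^{1/2}(B/\theta)P^{1/2}\bigr)^\ell(P^{1/2}\varphi)
\le s^\ell/\gamma\le M^{-19}/\gamma.
\]
Apply Markov's inequality to the nonnegative variables $Y$ and $Z$.
\end{proof}

\begin{lemma}[A nearby threshold is accepted]\label{lem:complete}
Suppose that $d_u/2\le\hat d_u\le2d_u$ for all $u$, and that
$\lambda/\Lambda<\theta\le e^{-\beta}\lambda$. Then $\theta$ is accepted with
probability $1-o(1)$.
\end{lemma}

\begin{proof}
\textbf{Step 1: The case $\|C\|\ge\theta$.}
Each edge of $C$ has an endpoint outside $U$, whose degree is at most
$2\theta\kappa/M$. By Lemma~\ref{lem:split}, the variance matrix $S_C$ of
$\hat C_{i,j}$ satisfies
\begin{equation}\label{eq:SC}
S_C\le\frac2M\cdot\frac C\theta.
\end{equation}
If $\rho:=\|C\|/\theta\ge1$, Corollary~\ref{cor:long} applies with $\delta=2/M$.
As $L=o(M)$, we get $Y\ge1/2$ with probability $1-o(1)$. From now on assume
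$\|C\|<\theta$.

\medskip\noindent\textbf{Step 2: The set $U$ is small.}
Since $\|C\|<\lambda$, the set $U$ is nonempty. Since $\theta\ge\lambda/M$, each
$u\in U$ has $d_u\ge\lambda\kappa/(2M^2)$. The two degree bounds of
Lemma~\ref{lem:norms} now give $\lambda\ge\kappa/(2M^2)$ and
$|U|\le4nM^4/\kappa^2$. Therefore
\begin{equation}\label{eq:U}
|U|/\lambda\le8nM^6/\kappa^3=8M^9.
\end{equation}

\medskip\noindent\textbf{Step 3: The mean of $Z$.}
Let $x$ be the unit Perron vector of $A$ and put $y=Bx/\lambda$, so $y\ge0$ and
$\|y\|\le1$. The eigenvalue equation reads $(I-C/\lambda)x=y$. Thus
$P^\infty_\lambda y=x$ and $(BP^\infty_\lambda/\lambda)y=y$, which gives
\[
y^\top P^\infty_\lambda(BP^\infty_\lambda/\lambda)^\ell y
=y^\top x=1-x^\top Cx/\lambda\ge\gamma.
\]
Because $\|C\|/\lambda\le e^{-\beta}$, both $P_\lambda$ and $P_\lambda^\infty$ have
norm at most $1/\gamma$, and their difference has norm at most $n^{-2}/\gamma$.
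Replacing each $P^\infty_\lambda$ by $P_\lambda$ therefore changes the left side by
at most $(\ell+1)\gamma^{-\ell-1}n^{-2}=o(1)$. It remains at least $\gamma/2$.

The vector $y$ is supported on $U$, and
$y_u\le\lambda^{-1}\sum_{v\in U}x_v\le\sqrt{|U|}/\lambda$. Hence
$\varphi\ge(\lambda/|U|)\,y$. Using also $P_\theta\ge P_\lambda$, \eqref{eq:EZ}
and~\eqref{eq:U}, we obtain for large $n$
\[
\E Z\ge\Bigl(\frac\lambda\theta\Bigr)^{\ell}\Bigl(\frac\lambda{|U|}\Bigr)^2\frac\gamma2
\ge\frac{\gamma M^{19}}{128M^{18}}\ge2.
\]

\medskip\noindent\textbf{Step 4: The variance of $Z$.}
Expanding the $\hat P_i$ writes $Z$ as a sum of $(L+1)^{\ell+1}\le M^{\ell+1}$ terms.
Each has the form treated in Lemma~\ref{lem:variance}, with at most $T\le M$ factors,
of which exactly $\ell$ are matrices $\hat B_i$.

Every factor has variance matrix at most $Q/(\kappa\theta^2)$. By
Lemma~\ref{lem:norms} and $\lambda/\theta\le M$, this matrix has operator norm at
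most $3M^3$ and column norms at most $M^3n^{-1/12}$. For a factor $\hat B_i$ we may
take $a=M^4\ge M^2+3M^3$. For a factor $\hat C_{i,j}$ we may take $a=1+2/M$,
by~\eqref{eq:SC} and $\|C\|<\theta$. So each term has variance at most
\[
(1+2/M)^M\,M^{4\ell}\cdot M\cdot M^3n^{-1/12}\le e^2M^{4\ell+4}n^{-1/12}.
\]
Standard deviations are subadditive, so~\eqref{eq:params} gives
\[
\Var Z\le e^2M^{6\ell+6}n^{-1/12}\le e^2M^{7\ell}n^{-1/12}
\le e^2n^{140/2500-1/12}=o(1).
\]
By Chebyshev's inequality, $Z\ge1$ with probability $1-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Lemma~\ref{lem:split}, $\kappa\hat d_u/d_u$ has mean $\kappa$ and is a combination
of independent Poisson variables with coefficients in $[0,1]$. Chernoff bounds give
$d_u/2\le\hat d_u\le2d_u$ for all $u$, except with probability
$2ne^{-\kappa/8}=o(1)$. Some threshold lies in $(\lambda/\Lambda,e^{-\beta}\lambda]$,
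and by Lemma~\ref{lem:complete} it is accepted with probability $1-o(1)$. By
Lemma~\ref{lem:sound} and a union bound, with probability $1-o(1)$ no threshold
$\theta\ge e^\beta\lambda$ is accepted.
\end{proof}

\section{Lower Bounds and Tightness}\label{sec:lower}

The proof of Lemma~\ref{lem:norms}(ii) points to the hard case: about $n^{1/3}$
vertices of degree about $n^{2/3}$. We build such vertices and hide a union of
cliques among them.

\begin{theorem}[Lower bound]\label{thm:lower}
There is an absolute constant $c_0\in(0,1/5000]$ with the following property. Let
$2\le\Lambda\le n^{c_0}$ and
\[
q\le n^{4/3}\exp\!\bigl(-30\sqrt{\log n\,\log\Lambda}\bigr).
\]
Let $r_e$ be $R_e$ rounded up to $b$ significant binary digits, where
$1\le b\le\frac14\log_2n$. For every estimator there is a connected simple graph on
$[n]$ for which $\Pr[\lambda/\Lambda\le\hat\lambda\le\Lambda\lambda]\le1/2+o(1)$ as
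$n\to\infty$.
\end{theorem}

This rounding gives $r_e\in[R_e,2R_e]$, as Definition~\ref{def:sample} requires.

\subsection{Indistinguishable Unions of Cliques}

\begin{lemma}[Equal power sums]\label{lem:moments}
For integers $\ell\ge1$ and $g\ge2$ there are multisets $\mathcal P_0,\mathcal P_1$
of positive integers with equal $k$th power sums for $1\le k\le\ell$, such that
$\max\mathcal P_0\le\ell$ and $g\ell\in\mathcal P_1$. Their common sum $W$ satisfies
$g\ell\le W\le\ell(2eg)^\ell$.
\end{lemma}

\begin{proof}
Lagrange interpolation at $0,1,\dots,\ell$ gives $(g\ell)^k=\sum_{j=1}^\ell c_jj^k$
for $1\le k\le\ell$, where
\[
c_j=\prod_{\substack{0\le i\le\ell\\ i\ne j}}\frac{g\ell-i}{j-i}
=(-1)^{\ell-j}\binom{g\ell}{j}\binom{g\ell-j-1}{\ell-j}\in\mathbb Z.
\]
Put $|c_j|$ copies of $j$ in $\mathcal P_0$ if $c_j>0$, and in $\mathcal P_1$ if
$c_j<0$. Add $g\ell$ to $\mathcal P_1$. Since
$|c_j|\le(g\ell)^\ell/(j!\,(\ell-j)!)$, we have
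$W\le\ell\sum_j|c_j|\le\ell(2g\ell)^\ell/\ell!\le\ell(2eg)^\ell$.
\end{proof}

For a coloring $\tau$ of $[N]$, let $F_\tau$ be the graph joining all pairs of equal
color. Given a probability vector $\pi$ on a finite set of colors and $p>0$, the
mean-field \emph{Potts prior} is
\begin{equation}\label{eq:potts}
\Pr[\tau]\;\propto\;e^{p|E(F_\tau)|}\prod_{u=1}^N\pi_{\tau(u)}.
\end{equation}
Choose $\tau$ from this prior, and then draw each edge of $F_\tau$ an independent
$\mathrm{Poisson}(p)$ number of times. Let $\mu_\pi$ be the law of the resulting
multigraph on $[N]$. This is a Poisson form of the Edwards--Sokal coupling~\cite{es}.

\begin{lemma}[Indistinguishability]\label{lem:tv}
If $\sum_i\pi_i^k=\sum_i(\pi'_i)^k$ for $1\le k\le\ell$, then the total variation
distance between $\mu_\pi$ and $\mu_{\pi'}$ is at most $N(eNp)^\ell$.
\end{lemma}

\begin{proof}
Fix a multigraph with multiplicities $(k_{uv})$. Given $\tau$, its probability is
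zero unless each of its components is monochromatic, and is then
$e^{-p|E(F_\tau)|}\prod_{u<v}p^{k_{uv}}/k_{uv}!$. The exponential cancels the one
in~\eqref{eq:potts}. Summing over $\tau$ gives
\[
\mu_\pi\bigl((k_{uv})\bigr)\;\propto\;\prod_{u<v}\frac{p^{k_{uv}}}{k_{uv}!}
\prod_{\text{components }D}\ \sum_i\pi_i^{|D|},
\]
where $|D|$ counts vertices and isolated vertices count as components. So $\mu_\pi$
and $\mu_{\pi'}$ have the same conditional law on the event that every component has
at most $\ell$ vertices.

If this event fails, some tree on $\ell+1$ vertices has all its edges drawn. Under
either law, Cayley's formula bounds the probability of that by
\[
\binom N{\ell+1}(\ell+1)^{\ell-1}p^\ell\le N(eNp)^\ell.\qedhere
\]
\end{proof}

\begin{lemma}[Clique sizes]\label{lem:sizes}
If $Np\le1/3$, then under~\eqref{eq:potts} color $i$ is used between $N\pi_i/2$ and
$2N\pi_i$ times, except with probability $2e^{-\Omega(N\pi_i)}$.
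\end{lemma}

\begin{proof}
Given all the other colors, a vertex has color $i$ with probability between
$e^{-Np}\pi_i$ and $e^{Np}\pi_i$. By averaging, the same holds given only the colors
of the preceding vertices. The number of uses is therefore stochastically between
$\mathrm{Bin}(N,e^{-1/3}\pi_i)$ and $\mathrm{Bin}(N,\min(1,e^{1/3}\pi_i))$. Since
$e^{1/3}<2$, Chernoff bounds apply.
\end{proof}

\subsection{Embedding the Cliques}

Let $N,t\ge2$ be powers of two with $N+t\binom N2<n$. For a graph $F$ on $[N]$, form
the connected simple graph $G_F$ on $[n]$ as follows.
\begin{enumerate}[nosep]
\item Place $F$ on $N$ vertices, called \emph{hubs}.
\item For each pair of hubs add $t$ \emph{connectors}, each adjacent to just that pair.
\item Number the remaining vertices consecutively, and join two of them when their
numbers differ by at most $t/2$. Attach this \emph{padding} to the first hub by a
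single edge.
\end{enumerate}
Only the first step depends on $F$. The connector edges form a biregular bipartite
graph with degrees $t(N-1)$ and $2$. The edges of the third step form a graph of
maximum degree at most $t+1$. Hence
\begin{equation}\label{eq:embed}
\lambda_1(A_F)\le\lambda_1(A_{G_F})\le\lambda_1(A_F)+\sqrt{2tN}+t+1.
\end{equation}

\begin{lemma}[The weights do not reveal $F$]\label{lem:round}
Suppose $2^b\le t/2$, and round the resistances of $G_F$ up to $b$ significant binary
digits. Every edge of $F$ gets $r_e=4/(tN)$. Every other edge gets a value that does
not depend on $F$.
\end{lemma}

\begin{proof}
The padding is attached by a bridge, so the resistances of its edges and of the
bridge do not depend on $F$. It also has no effect on the other resistances.

Eliminating the connectors leaves a complete graph on the hubs with conductances
$t/2$ or $t/2+1$. By Rayleigh monotonicity, an edge of $F$ has
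\[
(1-2^{-b})\frac4{tN}<\frac4{(t+2)N}\le R_e\le\frac4{tN}.
\]
Since $4/(tN)$ is a power of two, the two ends of this chain are consecutive
$b$-digit numbers. So $r_e=4/(tN)$.

Finally, let $z$ be a connector of the hubs $u,v$, and let $R'\in(0,2/(t-1)]$ be the
resistance between $u$ and $v$ in $G_F-z$. Then
\[
R_{uz}=\frac{1+R'}{2+R'}\in\Bigl(\frac12,\ \frac12+\frac1t\Bigr],
\]
which rounds up to $1/2+2^{-b}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\textbf{Step 1: Parameters.}
Let $n$ be large, and put
\[
h=\sqrt{\log n\log\Lambda},\qquad
\ell=\bigl\lceil\sqrt{\log n/\log\Lambda}\bigr\rceil,\qquad g=\lceil13\Lambda^2\rceil.
\]
Then $h\ell\ge\log n$ and $\ell\log\Lambda\le2h$. Take
$\mathcal P_0,\mathcal P_1,W$ from Lemma~\ref{lem:moments}. Since $\Lambda\ge2$, we
have $2eg\le\Lambda^9$ and $\ell\le\Lambda^\ell$, so
$52\le W\le\Lambda^{10\ell}\le e^{20h}$. Choose $c_0$ small enough that
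$e^{20h}\le n^{1/100}$.

Let $N$ be the largest power of two not exceeding $(nW^2)^{1/3}$, and $t$ the largest
not exceeding $N/W^2$. Then
\[
N\le n^{0.34},\qquad tN^2\le n,\qquad
t\ge\tfrac14n^{1/3}W^{-4/3}\ge\tfrac14n^{0.32}.
\]
So $G_F$ is defined and Lemma~\ref{lem:round} applies. Each edge of $F$ is drawn
$\mathrm{Poisson}(p)$ times with weight $1/p$, where $p=4K/(tN)$. From
$K\le n^{1/3}e^{-30h}$ we get
\[
eNp=4eK/t\le16e\,W^{4/3}e^{-30h}\le e^{-h}.
\]

\medskip\noindent\textbf{Step 2: Two priors with nearly the same sample.}
For $j\in\{0,1\}$, let $\pi^{(j)}$ have one color of probability $a/W$ for each
element $a$ of $\mathcal P_j$. Under prior $j$, choose $\tau$ from~\eqref{eq:potts}
with $\pi=\pi^{(j)}$ and set $G=G_{F_\tau}$. By Lemma~\ref{lem:round}, the weighted
draws outside $F_\tau$ have the same law under both priors, and are independent of
$\tau$ and of the draws in $F_\tau$. By Lemma~\ref{lem:tv}, the two laws of the whole
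sample are at total variation distance at most $Ne^{-h\ell}\le N/n=o(1)$.

\medskip\noindent\textbf{Step 3: The spectral radii are separated.}
There are at most $W$ colors, and each has $N\pi_i\ge N/W\ge t$. So with probability
$1-o(1)$ all colors satisfy the bounds of Lemma~\ref{lem:sizes}. Also
$\sqrt{2tN}+t+1\le2N/W$. By~\eqref{eq:embed}, with probability $1-o(1)$,
\[
\lambda\le\lambda_-:=\frac{4N\ell}W\ \text{ under prior }0,\qquad
\lambda\ge\frac{Ng\ell}{2W}-1\ge\frac{Ng\ell}{3W}>\Lambda^2\lambda_-
\ \text{ under prior }1.
\]
On these events a successful estimate is at most $\Lambda\lambda_-$ under prior $0$,
and exceeds $\Lambda\lambda_-$ under prior~$1$. By Step~2, the two average success
probabilities sum to at most $1+o(1)$. Hence some graph has success probability at
most $1/2+o(1)$.
\end{proof}

\begin{remark}
The padding gives these graphs $\Omega(nt)$ edges, while $q\le nte^{-h}$. The lower
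bound thus concerns samples that discard almost all edges.
\end{remark}

\subsection{Main Theorem}

\begin{theorem}[Recovery budget]\label{thm:main}
For every $\eta>0$ there is a constant $c_\eta$ such that, for all sufficiently large
$n$ and all $1+\eta\le\Lambda\le n^{c_0}$,
\[
n^{4/3}\exp\!\bigl(-c_\eta\sqrt{\log n\log\Lambda}\bigr)\;\le\;q^*(n,\Lambda)\;\le\;
n^{4/3}\exp\!\bigl(-\tfrac1{100}\sqrt{\log n\log\Lambda}\bigr).
\]
\end{theorem}

\begin{proof}
Combine Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $\Lambda<2$, use
$q^*(n,\Lambda)\ge q^*(n,2)$ and $\log\Lambda\ge\log(1+\eta)$.
\end{proof}

\begin{corollary}[Polynomial loss at smaller budgets]\label{cor:poly}
Fix $\delta>0$ and let $c=\min(c_0,\delta^2/900)$. For large $n$, with
$q\le n^{4/3-\delta}$ and resistances rounded as in Theorem~\ref{thm:lower}, no
estimator approximates $\lamG$ within a factor $n^c$ with probability $2/3$ on every
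connected simple graph on $[n]$.
\end{corollary}

\begin{proof}
Take $\Lambda=n^c$ in Theorem~\ref{thm:lower}.
\end{proof}

\section{Comparison with Sampling Designed for the Adjacency Matrix}
\label{sec:comparison}

The obstruction lies in the sampling probabilities. As in entry-wise
sparsification~\cite{bkks}, it disappears if they are chosen with $A$ in mind.
Suppose that Definition~\ref{def:sample} is run with
\[
r_{uv}=R_{uv}+\frac{d_u+d_v}{\lambda^2}+\frac1\lambda.
\]
These numbers sum to at most $5n/2$, by Lemma~\ref{lem:norms} and
$2|E(G)|\le n\lambda$. In the proof of Proposition~\ref{prop:plug-upper} we then have
$v\le\lambda^2/K$ and $b\le\lambda/K$. So $O(n\log n/\eta^2)$ draws give
$|\lamH-\lambda|\le\eta\lambda$ with high probability. By Corollary~\ref{cor:poly},
no processing after the sample is drawn can substitute for such a change.

\section{Discussion and Open Problems}\label{sec:discussion}

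\subsection{Implications for Epidemic Modeling}

Multiplicative guarantees for $\lamG$ are also guarantees for the mean-field
threshold $1/\lamG$. In the worst case there are three regimes. Above roughly
$n^{3/2}$ draws, the threshold of the sparsifier is accurate. Between $n^{4/3}$ and
$n^{3/2}$ it can be wrong by a polynomial factor, but the true threshold can be
recovered. Polynomially below $n^{4/3}$, the sample may no longer determine it. On
graphs with small $\chi(G)$, Theorem~\ref{thm:power} recovers it from far fewer
draws.

\subsection{Open Questions}

\begin{enumerate}[label=(\arabic*)]
\item \textbf{The usual budget.} With $\Theta(n\log n)$ draws, the best possible
approximation factor is $n^{\Theta(1)}$ by Corollary~\ref{cor:poly}. What is the
exponent?
\item \textbf{Side information.} In our hard instances the exact degrees would reveal
the clique sizes. Does storing the degree sequence lower the exponent $4/3$?
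\item \textbf{Vanishing error.} How does $q^*(n,1+\eta)$ behave when $\eta\to0$
with $n$? Theorem~\ref{thm:power} gives $O(n^{4/3}\log^2n/\eta^2)$.
\end{enumerate}

\subsection{Scope}

The input graph is unweighted, the number of draws is Poisson, and the estimators use
the individual draws before parallel copies are merged. The upper bounds hold for
every choice of $r_e\in[R_e,2R_e]$, including exact resistances. The lower bound uses
rounding. Exact real weights can carry information about edges that were never drawn,
and we prove no lower bound for estimators that see them.

\end{document}
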